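# Pricing Tournament Prediction Markets without a Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Pennock gave a fully polynomial randomized approximation scheme (FPRAS) for pricing DNF securities in a tournament market. It assumes that all outcome prices lie within a constant factor of a known distribution. We replace this assumption by a local one. The *distortion* of a market measures how strongly a sub-bracket interacts with the rest of the tournament once its winner is fixed. Given only a polynomial bound on the distortion and the ability to evaluate the share vector, we obtain an FPRAS for DNF securities and, more generally, for nondeterministic tree automata on the bracket. Markets within a constant factor of a win-rate distribution have constant distortion, but a market of distortion 2 can be exponentially far from all such distributions. Polynomial dependence on the distortion is necessary in this query model. We also give a deterministic approximation scheme for securities given by deterministic automata or by mutually exclusive clauses. It applies when the bets linking different matches are conjunctions and the volume crossing each match is logarithmic.

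## 1 Introduction

In a combinatorial prediction market, traders bet on events built from many uncertain results, and a market maker quotes a price for each event. Under Hanson's *logarithmic market scoring rule (LMSR)* [10], a price is a ratio of two sums over outcomes. A knockout tournament of $n$ teams has $2^{n-1}$ outcomes, and exact pricing of Boolean securities is #P-hard [5]. Chen, Goel and Pennock [6] obtained exact prices by allowing only bets that concern one match or two adjacent matches.

Xia and Pennock [21] allowed any security in disjunctive normal form (DNF) and gave an FPRAS based on importance sampling. Their theorem needs a tractable reference distribution that agrees with the price of *every* outcome up to a constant factor $c$. They supply one, $\pi_h$, from historical win rates. This assumption is fragile. If traders revise the odds of every first-round match by one percent, the revisions multiply, and $c$ becomes exponential in $n$. Refitting the win rates does not help once traders also bet on correlations.

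**Our contribution.** We show that the reference distribution can be dropped. It is enough to control the dependence across one cut of the bracket at a time. We measure this dependence by the *distortion* $\kappa$ (Definition 2).

- Given a bound $K\ge\kappa$, we price a DNF with $k$ clauses to relative error $\epsilon$ using $O(K^2kn^3/\epsilon^2)$ evaluations of the share vector (Theorem 1). This is an FPRAS whenever $K$ is polynomial. In the worst case $\Omega(K)$ evaluations are needed.
- If any win-rate distribution, known or unknown, is a $c$-approximation to the prices, then $\kappa\le c^4$. Yet there are markets with $\kappa\le2$ for which every win-rate distribution needs $c\ge2^{n/32}$ (Proposition 1).
- Theorem 1 also covers nondeterministic tree automata on the bracket. These express the majority bet that [21] gives as an example of a security likely to have no short DNF.
- When the list of bets is available, we can price in any market state, in time $e^W\epsilon^{-2}$ times a polynomial (Theorem 2). Here $W$ is the largest volume of bets crossing a single match, in units of the liquidity. The base $e$ is optimal under the randomized Strong Exponential Time Hypothesis.
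- If those bets are conjunctions and $W=O(\log n)$, there is a *deterministic* fully polynomial approximation scheme for deterministic automata and for DNFs with mutually exclusive clauses (Theorem 3). This includes all five types of securities listed in [21, Proposition 3]. It does not include general DNFs.

The theorem of [21] is stated for any reference distribution that supports three subroutines. Theorem 1 contains the case of $\pi_h$, the only one for which those subroutines are given there. Our gain is in the markets and securities that can be priced. We claim no speedup when a good reference is already known.

**Other related work.** Other market makers give up some consistency of prices [8] or worst-case polynomial time [14]. Hossain, Wang and Yu [11] use range searching and measure time against the number of outcomes, which is exponential here.

In approximate counting, FPRASes are known for tree automata [1] and for DNNF circuits [18]. Vatsa and Eiers [20] give a simple estimator for these problems and their weighted versions. Bhattacharyya et al. [2] compress structured probabilistic circuits along a tree. These methods work from an exact, explicit circuit for the function being summed. Our markets need not have a succinct description, even approximately (Proposition 1(c)). On the deterministic side, Fu's compression method [9] is polynomial for a constant number of mixture components. Yin and Zhang [22] treat spin systems of unbounded degree under a high-temperature condition, which Theorem 3 does not require.

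We borrow several ideas. Merging and resampling along a tree is divide-and-conquer sequential Monte Carlo [15; 17]. Our sampling step uses the overlap correction of Karp, Luby and Madras [13], and on an exact circuit it is close to the step in [20]. The analysis uses hybrid sums as in [2] and a sensitivity bound in the spirit of [16]. For sequential constructions, it is well known that bounded local errors need not compound [4; 19]. Lemma 4 is Maurey's sampling argument run greedily, as in kernel herding [7]. Our additions are the approximate covers of Section 3, their construction from the share vector alone, and the use of a kernel on the crossing bets to remove randomness.

## 2 Preliminaries

### 2.1 LMSR-based Markets for Tournaments

There are $n=2^m$ teams and $n-1$ matches, which form the *nodes* of a binary tree. Each match $u$ has a left feeder $l$ and a right feeder $r$. Its variable $v_u$ is 0 if the team coming from $l$ wins, and 1 otherwise. An *outcome* $v$ is a valuation of all these variables.

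Let $X_u$ be the set of matches in the sub-bracket that ends at $u$, including $u$. For a team this set is empty. Let $\Omega_u=\{0,1\}^{X_u}$, and let $n_u$ be the number of teams in the sub-bracket. Each $x\in\Omega_u$ determines a winner $\mathrm{win}(x)$. Two teams can meet at exactly one match, so

$$\sum_{\text{matches }u}n_ln_r=\binom n2. \tag{1}$$

The market has liquidity $b>0$, and $q(v)$ is the number of outstanding shares that pay on outcome $v$. Write $f_q(v)=e^{q(v)/b}$, and write $Z(f)=\sum_vf(v)$ for any function $f$. A security is a $\{0,1\}$-valued function $F$ of the outcome, and its price is

$$I_q(F)=Z(Ff_q)/Z(f_q).$$

Throughout, $0<\epsilon<1$. Estimates of the two sums within factors $1\pm\epsilon/3$ give the price within a factor $1\pm\epsilon$. We count arithmetic operations, and discuss precision at the end of Section 4.

### 2.2 Securities

**Definition 1** *A* bracket automaton *consists of a finite set $Q$ of states, a set of initial states for each team, a set of rules $(\sigma,\sigma',o)\to\sigma''$ for each match, and a set of accepting states. A* run *on $v$ labels every node with a state. Teams receive initial states, and at each match $u$ the labels of $l,r,u$ follow a rule with $o=v_u$. The security pays if some run gives the final an accepting state.*

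*The* width *is the largest number of distinct pairs $(\sigma,\sigma')$ in the rules of one match. The automaton is* deterministic *if each team has one initial state and no two rules of a match have the same left side.*

A DNF with $k$ clauses is an automaton of width at most $k$. Its states are $1,\dots,k$, all initial and accepting. Match $u$ has the rule $(j,j,o)\to j$ whenever clause $j$ permits $v_u=o$.

### 2.3 Reference Distributions and Distortion

Given win rates $h$, the probability $\pi_h(v)$ is the product of $h(\text{winner},\text{loser})$ over all matches. A distribution $\pi$ is a *$c$-approximation* to the prices if there is a constant $D$ with $Df_q(v)/c\le\pi(v)\le cDf_q(v)$ for all $v$. Given such a $\pi_h$, the algorithm of [21] prices a DNF with $k$ clauses in $O(c^4k^4/\epsilon^2)$ iterations.

**Definition 2** *The* distortion *$\kappa(q)$ is the maximum of*

$$\frac{f_q(x,z)\,f_q(x',z')}{f_q(x,z')\,f_q(x',z)} \tag{2}$$

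*over all matches $u$, all $x,x'\in\Omega_u$ with $\mathrm{win}(x)=\mathrm{win}(x')$, and all valuations $z,z'$ of the matches outside $X_u$.*

The expression (2) is Birkhoff's cross ratio [3]. Take two ways for the same team to win a sub-bracket. The distortion bounds how much results elsewhere can change the odds between them. It places no bound on the odds themselves, or on dependence that passes through the identity of the winner.

A *match table* is a positive function $\theta_u$ of the two teams playing at $u$ and of $v_u$. Match tables express positive win rates and positions of any size in the securities of [6]. Once $\mathrm{win}(x)$ is fixed, each table depends only on $x$ or only on $z$. It therefore cancels from (2).

**Example 1** Start from arbitrary match tables. For every match $u$, add an arbitrary portfolio that depends only on $X_u$ and whose payoff varies by at most $\beta b$. Only the portfolios of later matches on the way to the final affect (2), each by a factor of at most $e^{2\beta}$. Hence $\kappa\le e^{2\beta m}$, which is polynomial in $n$ for constant $\beta$. The total volume of these portfolios can be linear in $n$. □

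**Proposition 1**

*(a) If some $\pi_h$ is a $c$-approximation to the prices, then $\kappa(q)\le c^4$.*

*(b) For $n\ge8$, there is a market with $\kappa\le2$ to which no $\pi_h$ is a $c$-approximation with $c<2^{n/32}$.*

*(c) Let $d\le n/2$ be a power of two. For every family of fewer than $2^{2^d-1}$ distributions, there is a market with $\kappa\le4$ to which no member is a $c$-approximation with $c<2^{n/(8d)}$.*

*Proof.* (a) Such a $\pi_h$ is a product of match tables, so its cross ratios equal 1. Replacing $\pi_h$ by $Df_q$ changes each of the four terms by a factor of at most $c$.

(b) In every sub-bracket of eight teams, let $a$ and $a'$ be the first and third first-round matches. Let $f_q$ be the product of the $n/8$ factors $2^{v_av_{a'}}$. Each $X_u$ separates at most one pair $\{a,a'\}$, and that pair contributes at most 2 to (2).

Now set all second-round variables to 1, and fix all other variables except the $v_a$ and $v_{a'}$. The winners of these free matches lose in round two, so no factor of $\pi_h$ involves two free variables. Let $v^{ij}$ have every $v_a=i$ and every $v_{a'}=j$. Then
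$$\frac{\pi_h(v^{11})\pi_h(v^{00})}{\pi_h(v^{10})\pi_h(v^{01})}=1,$$
while the same ratio for $f_q$ is $2^{n/8}$. Thus $c^4\ge2^{n/8}$.

(c) Divide the tournament into $B=n/(2d)$ sub-brackets with $d$ first-round matches each. Let $v^{(j)}$ be the first-round results in the $j$th one. For each $g:\{0,1\}^d\to\{0,1\}$ with $g(0)=0$, consider the market $f_q(v)=\prod_j2^{g(v^{(j)})}$. Each $X_u$ splits the variables of at most one factor, so $\kappa\le4$.

Suppose $\pi$ is a $c$-approximation for both $g$ and $g'$, where $g(p)=1$ and $g'(p)=0$. Let $v^p$ repeat $p$ in every sub-bracket and be zero in later rounds. Then $2^B/c^2\le\pi(v^p)/\pi(v^0)\le c^2$. So when $c<2^{B/4}$, a distribution serves at most one of the $2^{2^d-1}$ markets. □

With $d=\Theta(\log^2n)$, part (c) applies to every class of reference distributions that have descriptions of polynomial length.

## 3 Overview of Our Algorithm

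We play the tournament round by round, keeping a short weighted list of valuations for each sub-bracket. At a match we sample pairs from the lists of its two feeders. The difficulty is that the importance of a pair depends on results elsewhere. We handle this with a few product functions that describe all such contexts up to a bounded factor.

At a match $u$, write an outcome as $(x,y,z)$. Here $x\in\Omega_l$, $y\in\Omega_r$, and $z$ gives all remaining variables, including $v_u$.

**Definition 3** *An* $(R,\lambda)$-cover *of a nonnegative function $f$ at $u$ is a list of at most $R$ pairs of nonnegative functions $\phi_i$ on $\Omega_l$ and $\psi_i$ on $\Omega_r$ with the following property. For every $z$ there are numbers $\alpha_i(z)\ge0$ such that, for all $x,y$,*

$$\max_i\alpha_i(z)\phi_i(x)\psi_i(y)\ \le\ f(x,y,z)\ \le\ \lambda\sum_i\alpha_i(z)\phi_i(x)\psi_i(y). \tag{3}$$

The algorithm never uses the numbers $\alpha_i(z)$. Covers at different matches need not be related to one another. We write $w_u(x)$ for the total weight of $x$ in the list of $u$.

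**Algorithm 1: BracketSum**

*Input:* a function $f$, a cover of $f$ at every match, and an integer $N$.
*Output:* an estimate $\hat Z$ of $Z(f)$.

1. Give each team the list containing the empty valuation with weight 1.
2. For each match $u$, in order of rounds, perform steps 3–5.
3. Compute $\Phi_i=\sum_xw_l(x)\phi_i(x)$ and $\Psi_i=\sum_yw_r(y)\psi_i(y)$ for every $i$. Let $J=\{i:\Phi_i\Psi_i>0\}$. If $J$ is empty, return 0.
4. Draw $N$ independent pairs from the mixture
$$p(x,y)=\frac1{|J|}\sum_{i\in J}\frac{w_l(x)\phi_i(x)}{\Phi_i}\cdot\frac{w_r(y)\psi_i(y)}{\Psi_i}.$$
5. For each pair drawn, put both $(x,y,0)$ and $(x,y,1)$ in the list of $u$, each with weight $w_l(x)w_r(y)/(Np(x,y))$.
6. Return $\hat Z=\sum_vw_{\rm final}(v)f(v)$.

To draw from $p$, choose $i\in J$ uniformly and then choose $x$ and $y$ independently. Every list has at most $2N$ entries. With an $(R_u,\lambda_u)$-cover, match $u$ therefore takes $O(NR_u)$ evaluations of cover functions and $NR_u\,\mathrm{poly}(n)$ other operations.

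**Theorem 1** *Suppose we are given an oracle for $f_q$, a bound $K\ge\kappa(q)$, and a security $F$ described by a DNF with $k$ clauses or a bracket automaton of width $k$. Two runs of Algorithm 1 produce $\hat I$ such that*
$$\Pr\big[(1-\epsilon)I_q(F)\le\hat I\le(1+\epsilon)I_q(F)\big]\ge3/4.$$
*They use $O(K^2kn^3/\epsilon^2)$ oracle calls and $K^2\epsilon^{-2}\,\mathrm{poly}(n,|F|)$ other operations. The estimates of $Z(Ff_q)$ and $Z(f_q)$ are unbiased. In particular, this is an FPRAS whenever $K$ is polynomially bounded.*

Section 4 analyzes Algorithm 1 for arbitrary covers. Section 5 constructs the covers and proves the theorem.

## 4 Bounding the Variance

The next proposition shows that the required sample size depends on the sum of the quantities $R_u\lambda_u$, rather than on their product.

**Proposition 2** *Let $\Gamma=\sum_uR_u\lambda_u$. Then $E[\hat Z]=Z(f)$ and $E[\hat Z^2]\le e^{\Gamma/N}Z(f)^2$. If $N\ge144\,\Gamma/\epsilon^2$, then $\hat Z$ is within a factor $1\pm\epsilon/3$ of $Z(f)$ with probability at least $7/8$.*

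*Proof.* Call a node *active* if its list has been built and has not yet been used at a later match. After $j$ matches, define the hybrid sum

$$Z_j=\sum_vf(v)\prod_{a\text{ active}}w_a(v|_{X_a}). \tag{4}$$

Then $Z_0=Z(f)$ and $Z_{n-1}=\hat Z$.

Condition on the first $j$ steps, and let $u$ be the next match. Let $\nu(z)$ be the product of the weights of the active nodes other than $l$ and $r$. Put
$$M(z)=\sum_{x,y}w_l(x)w_r(y)f(x,y,z),\qquad g(x,y)=w_l(x)w_r(y)\sum_z\nu(z)f(x,y,z).$$
Thus $Z_j=\sum_z\nu(z)M(z)=\sum_{x,y}g(x,y)$.

The left inequality in (3) gives $\alpha_i(z)\Phi_i\Psi_i\le M(z)$ for every $i$. For $i\notin J$, the product $w_l(x)\phi_i(x)w_r(y)\psi_i(y)$ is identically zero. The right inequality in (3) now gives
$$w_l(x)w_r(y)f(x,y,z)\le\lambda_u\sum_{i\in J}\alpha_i(z)\,w_l(x)\phi_i(x)\,w_r(y)\psi_i(y).$$
If $J$ is empty, this shows that $Z_j=0$. We then set all later hybrid sums to zero, in agreement with the output. Otherwise the right side is at most $\lambda_u|J|\,M(z)\,p(x,y)$. Multiplying by $\nu(z)$ and summing over $z$ yields

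$$g(x,y)\le R_u\lambda_u\,Z_j\,p(x,y). \tag{5}$$

In particular, $p$ is positive wherever $g$ is. By step 5, $Z_{j+1}$ is the average of $g/p$ over $N$ independent draws from $p$. Its conditional mean is therefore $Z_j$. By (5), its conditional second moment is at most

$$Z_j^2+\frac1N\sum_{p(x,y)>0}\frac{g(x,y)^2}{p(x,y)}\le\Big(1+\frac{R_u\lambda_u}N\Big)Z_j^2. \tag{6}$$

Iterating over the matches proves the two moment claims.

If $Z(f)=0$, the output is always zero. Otherwise, for the stated $N$, the relative variance is at most $e^{\Gamma/N}-1\le2\Gamma/N\le\epsilon^2/72$. Chebyshev's inequality bounds the failure probability by $1/8$. □

**Precision.** Suppose $f$ and the cover functions take rational values of polynomial length. Round every new weight to relative error $\eta$, a small constant times $\epsilon/n$. Each round of rounding changes (4) by a factor within $1\pm\eta$. The conditional mean and the bound (6) hold for any current lists. So the product of the ratios $Z_{j+1}/Z_j$, each taken before rounding, has mean 1 and second moment at most $e^{\Gamma/N}$ (read $0/0$ as 1). The output is $Z(f)$ times this product, up to a factor $(1\pm\eta)^n$.

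The largest absolute logarithm of a weight at $u$ is at most the sum of those at $l$ and $r$, plus a polynomial. All numbers therefore have polynomial length. The draws can be made from fair coins with negligible failure probability. After adjusting constants, our polynomial-time claims hold for bit operations as well.

## 5 Constructing the Covers

We cover the market and the security separately, and then multiply.

**Lemma 1** *If $f$ has an $(R,\lambda)$-cover and $f'$ has an $(R',\lambda')$-cover at $u$, then $ff'$ has an $(RR',\lambda\lambda')$-cover at $u$.*

*Proof.* Use the pairs $(\phi_i\phi'_j,\psi_i\psi'_j)$ with coefficients $\alpha_i\alpha'_j$, and multiply the inequalities (3). □

**Lemma 2** *A bracket automaton of width $k$ has a $(k,1)$-cover at every match. The cover functions can be evaluated in polynomial time.*

*Proof.* Index the cover by the pairs $(\sigma,\sigma')$ in the rules of $u$. Let $\phi(x)$ indicate that some run on $x$ labels $l$ with $\sigma$. Let $\psi(y)$ indicate that some run on $y$ labels $r$ with $\sigma'$. Both are computed by propagating sets of reachable states. Let $\alpha(z)$ indicate that these two labels extend over the nodes outside the two sub-brackets, consistently with $z$, to an accepting label at the final.

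An accepting run consists of exactly these three parts. So $F$ is the maximum of the products $\alpha\phi\psi$, which implies (3). □

For a valuation $x$ of a sub-bracket, let $\bar x$ be the outcome obtained by setting every other variable to 0.

**Lemma 3** *If $K\ge\kappa(q)$, the following pairs form an $(n_ln_r,K^2)$-cover of $f_q$ at $u$. There is one pair for each team $\tau$ under $l$ and each team $\tau'$ under $r$:*
$$\phi_\tau(x)=\mathbf 1[\mathrm{win}(x)=\tau]\,f_q(\bar x),\qquad\psi_{\tau'}(y)=\mathbf 1[\mathrm{win}(y)=\tau']\,f_q(\bar y).$$

*Proof.* Fix $z,\tau,\tau'$. For $x$ and $y$ with these winners, let
$$H(x,y)=\frac{f_q(x,y,z)}{f_q(\bar x)f_q(\bar y)}.$$
If $x'$ also has winner $\tau$, then
$$\frac{H(x,y)}{H(x',y)}=\frac{f_q(x,y,z)\,f_q(\bar x')}{f_q(\bar x)\,f_q(x',y,z)}\le K,$$
because this is a cross ratio (2) at $l$. (If $l$ is a team, then $x=x'$.) In the same way, changing $y$ changes $H$ by a factor of at most $K$. Hence $\max H\le K^2\min H$.

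Take $\alpha_{\tau\tau'}(z)=\min H$. For any $x$ and $y$, only the term indexed by their winners is nonzero, and (3) follows. □

*Proof of Theorem 1.* By Lemmas 1–3, $Ff_q$ has a $(kn_ln_r,K^2)$-cover at each match. By (1), we have $\Gamma\le K^2k\binom n2$ for both $Ff_q$ and $f_q$. Run Algorithm 1 on each function with $N=\lceil144K^2k\binom n2/\epsilon^2\rceil$, and return the ratio of the outputs. By Proposition 2, both outputs are unbiased. With probability at least $3/4$, both are within a factor $1\pm\epsilon/3$.

A list entry $x$ requires the single oracle value $f_q(\bar x)$, which all cover functions share. So there are $O(nN)$ oracle calls. The other work is $N\,\mathrm{poly}(n,|F|)$. □

## 6 Pricing from the Order Book

A market maker usually knows which bets are outstanding. We now use this knowledge in place of a promise about distortion. An *order book* specifies

$$f_q(v)=\prod_u\theta_u\cdot\prod_te^{s_tG_t(v)}. \tag{7}$$

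The $\theta_u$ are arbitrary match tables, evaluated on $v$. Bet $t$ is a net position of $s_tb$ shares in a DNF $G_t$ with $k_t\ge1$ clauses. We assume that each bet mentions some variable, and that the tables and the numbers $e^{s_t}$ are rational.

A bet *crosses* a node $a$ if it mentions variables both inside and outside $X_a$. It is *open* at a match if it crosses one of the two feeders. To allow some very large positions, the market maker may mark any set of bets as *tracked*. Put $\rho_t=k_t+1$ if $s_t\ge0$, and $\rho_t=3^{k_t}$ otherwise. Define

$$W=\max_u\sum_{\substack{t\text{ open at }u\\ \text{untracked}}}|s_t|,\qquad P=\max_u\prod_{\substack{t\text{ open at }u\\ \text{tracked}}}\rho_t.$$

Both numbers can be read from the book. If no bet is tracked, then $P=1$. A bound on $W$ does not limit the number of bets at a match or the number of variables in a bet.

### 6.1 Arbitrary Bets

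**Theorem 2** *For every order book and every bracket automaton $F$, the price $I_q(F)$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$. The number of operations is $e^WP^2\epsilon^{-2}$ times a polynomial in the input size.*

*Proof.* Fix $u$, and let $f_0$ be the product (7) without the bets open at $u$. Once the winners of $l$ and $r$ are fixed, every factor of $f_0$ depends on only one of $x,y,z$. So $f_0$ has an $(n_ln_r,1)$-cover. Its function $\phi_\tau(x)$ is the indicator of $\mathrm{win}(x)=\tau$ times the factors lying within $X_l$, and $\psi_{\tau'}$ is defined likewise.

Next we cover the factor $e^{s_tG_t}$ of each open bet. Write the clauses of $G_t$ as $A_j(x)A'_j(y)B_j(z)$.

- If $t$ is untracked, take $\phi=\psi=1$ and $\alpha=\min(1,e^{s_t})$. This is a $(1,e^{|s_t|})$-cover.
- If $t$ is tracked and $s_t\ge0$, then $e^{s_tG_t}=\max\{1,\max_je^{s_t}A_jA'_jB_j\}$. This gives a $(k_t+1,1)$-cover.
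- If $t$ is tracked and $s_t<0$, distinguish three cases for each clause: $A_j=0$; $A_j=1$ and $A'_j=0$; and $A_j=A'_j=1$. These partition the pairs $(x,y)$ into at most $3^{k_t}$ product sets. On each set the factor depends only on $z$. This gives a $(3^{k_t},1)$-cover.

Let $k$ be the width of $F$. By Lemmas 1 and 2, both $f_q$ and $Ff_q$ have $(kn^2P,e^W)$-covers at every match. Proposition 2 requires $N=O(kn^3Pe^W/\epsilon^2)$, and each match takes $O(Nkn^2P)$ evaluations of cover functions. □

### 6.2 A Deterministic Algorithm for Conjunctive Bets

**Theorem 3** *Suppose every $G_t$ in the order book is a conjunction of literals. Let $F$ be a deterministic bracket automaton, or a DNF whose clauses are mutually exclusive. Then $I_q(F)$ can be approximated deterministically within a factor $1\pm\epsilon$, in time polynomial in $e^W$, $P$, $1/\epsilon$ and the input size.*

Positions may have either sign. We replace random sampling by a greedy choice that is accurate in all contexts at once.

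**Lemma 4** *Let $\mu$ be an explicitly listed distribution. Let $A_t$, for $t\in L$, be $\{0,1\}$-valued functions on its support, and suppose $\sum_{t\in L}|s_t|\le W$. In deterministic time polynomial in $N$, $|L|$ and the size of the support, we can choose points $x_1,\dots,x_N$ of the support with the following property. For every $B\in\{0,1\}^L$, the function $g_B(x)=\exp\big(\sum_ts_tA_t(x)B_t\big)$ satisfies*
$$\Big|\frac1N\sum_{j=1}^Ng_B(x_j)-E_\mu[g_B]\Big|\le\frac{e^{2W}}{\sqrt N}\,E_\mu[g_B].$$

*Proof.* Put $\gamma_t=e^{s_t}-1$, so that $1+|\gamma_t|\le e^{|s_t|}$. For $S\subseteq L$, let $\gamma_S$, $A_S$ and $B_S$ denote products over $S$. Define vectors indexed by the subsets of $L$:
$$\xi(x)_S=\sqrt{|\gamma_S|}\,A_S(x),\qquad\zeta_S=\mathrm{sgn}(\gamma_S)\sqrt{|\gamma_S|}\,B_S.$$
Expanding $g_B(x)=\prod_t(1+\gamma_tA_t(x)B_t)$ shows that $g_B(x)=\langle\zeta,\xi(x)\rangle$. Both vectors have squared norm at most $\prod_t(1+|\gamma_t|)\le e^W$. Although the dimension is exponential, inner products are easy to compute:

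$$\langle\xi(x),\xi(x')\rangle=\prod_t\big(1+|\gamma_t|A_t(x)A_t(x')\big). \tag{8}$$

Let $\bar\xi=E_\mu[\xi]$ and $\Delta_j=\sum_{i\le j}(\xi(x_i)-\bar\xi)$. Choose $x_{j+1}$ in the support to minimize $\|\Delta_{j+1}\|^2$. This squared norm is a linear combination of polynomially many inner products (8), so the choice takes polynomial time.

If $x_{j+1}$ were drawn from $\mu$, the expected value of $\|\Delta_{j+1}\|^2$ would be
$$\|\Delta_j\|^2+E_\mu\|\xi-\bar\xi\|^2\le\|\Delta_j\|^2+e^W.$$
The minimizer does at least as well, so $\|\Delta_N\|^2\le Ne^W$. By the Cauchy–Schwarz inequality, the error $|\langle\zeta,\Delta_N\rangle|/N$ is at most $e^W/\sqrt N$. Finally, $E_\mu[g_B]\ge e^{-W}$. □

Let $F$ be a deterministic automaton. Fix a match $u$, and now write outcomes as $(x,z)$ with $x\in\Omega_u$. A bet crossing $u$ factors as $G_t=A_t(x)B_t(z)$. Let $L$ be the set of untracked bets crossing $u$. Let $\phi(x)>0$ be the product of the tables of the matches in $X_u$ and the factors of the bets whose variables all lie in $X_u$.

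Put two valuations of $X_u$ in the same *class* if they agree on:

- the winner;
- the state reached by the automaton, or the absence of a run;
- the value of $A_t$ for each tracked bet crossing $u$.

Every bet crossing $u$ is open at the next match, and none crosses the final. Since $\rho_t\ge2$, there are at most $n(|Q|+1)P$ classes. Also $\sum_{t\in L}|s_t|\le W$.

**Algorithm 2: GreedyBracketSum**

*Input:* an order book of conjunctions, a deterministic automaton $F$, and $\epsilon$.
*Output:* an approximation to $Z(Ff_q)$.

1. Let $\delta=\epsilon/(6n)$ and $N=\lceil e^{4W}/\delta^2\rceil$. Initialize the teams as in Algorithm 1.
2. For each match $u$, in order of rounds, perform steps 3–5.
3. List all $x=(x_l,x_r,o)$ with $x_l$ and $x_r$ in the feeders' lists and $o\in\{0,1\}$. Put $\tilde w(x)=w_l(x_l)w_r(x_r)$.
4. For each class $C$ that occurs, let $M_C=\sum_{x\in C}\tilde w(x)\phi(x)$. Apply Lemma 4 to the distribution $\mu_C(x)=\tilde w(x)\phi(x)/M_C$ on $C$.
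5. Put each chosen point $x_j$ in the list of $u$ with weight $M_C/(N\phi(x_j))$.
6. Return $\sum_vw_{\rm final}(v)F(v)f_q(v)$.

*Proof of Theorem 3.* For $x$ in a class $C$, we have
$$F(x,z)f_q(x,z)=\phi(x)\,\chi_C(z)\,g_{B(z)}(x).$$
Here $\chi_C(z)\ge0$ collects $F$, the tracked crossing bets, and the tables and bets outside $X_u$. These depend on $x$ only through its class.

Fix $z$. Under the weights $\tilde w$, class $C$ contributes $M_C\chi_C(z)E_{\mu_C}[g_{B(z)}]$ to the weighted sum of $Ff_q$ over $x$. Under $w_u$, the expectation is replaced by the average over the chosen points. By Lemma 4, this changes the contribution by a factor within $1\pm\delta$.

Summing over classes and over $z$, with nonnegative weights, shows that each match changes the hybrid sum (4) by a factor within $1\pm\delta$. Since $(1+\delta)^n\le1+\epsilon/3$ and $(1-\delta)^n\ge1-\epsilon/3$, the output is within a factor $1\pm\epsilon/3$ of $Z(Ff_q)$.

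Each list has at most $n(|Q|+1)PN$ entries, so the running time is as claimed. Weights can be rounded as in Section 4. The constant function 1 is a deterministic automaton, which gives the denominator. A single clause is also a deterministic automaton, so for mutually exclusive clauses we add their estimates. □

## 7 Lower Bounds

The dependence on $K$ in Theorem 1 cannot be made subpolynomial.

**Proposition 3** *Let $K=2^d$ with $1\le d<n/2$. Suppose an algorithm with an oracle for $f_q$ prices single literals within a factor $1\pm1/20$, with probability at least $3/4$, whenever $\kappa(q)\le K$. Then it makes at least $K/2$ oracle calls in the worst case.*

*Proof.* Choose a first-round variable $v_0$ and $d$ others. For $p\in\{0,1\}^d$, let $C_p$ say that $v_0=1$ and the others equal $p$. Consider the market $f_q=K^{C_p}$. Across any cut we have $C_p=A(x)B(z)$, so (2) equals $K^{(A(x)-A(x'))(B(z)-B(z'))}\le K$.

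The price of $v_0$ in this market is $(2-1/K)/(3-1/K)\ge3/5$. In the market $f_q=1$ it is $1/2$. So the probability of an output above $0.55$ must differ between the two markets by at least $1/2$.

An outcome satisfies at most one $C_p$. For uniformly random $p$, a run with $T$ calls on the market $f_q=1$ therefore queries an outcome satisfying $C_p$ with probability at most $T/K$. Unless it does, the runs on the two markets coincide. Hence $T/K\ge1/2$. □

The factor $e^W$ in Theorem 2 is conditionally optimal.

**Proposition 4** *Let $0<\delta<1$. Suppose that, for all order books with no tracked bets, single literals can be priced within a factor $1\pm1/10$, with probability at least $3/4$, in time $e^{(1-\delta)W}$ times a polynomial. Then CNF satisfiability on $d$ variables has a bounded-error algorithm running in time $2^{(1-\delta)d}$ times a polynomial. This would refute the randomized form of the Strong Exponential Time Hypothesis [12].*

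*Proof.* Place the variables of a CNF $\Theta$, and a new variable $v_0$, on first-round matches. Set every table to 1. Use a single bet, on the DNF $\neg v_0\vee\neg\Theta$, with $s=-(d+2)\ln2$. Then $e^W\le2^{d+2}$.

If $\Theta$ is unsatisfiable, the price of $v_0$ is $1/2$. Otherwise the average of $f_q$ is at least $2^{-d}$ when $v_0=1$, and it equals $2^{-d-2}$ when $v_0=0$. The price is then at least $4/5$. The assumed algorithm separates these cases. □

## 8 Common Bidding Languages as Automata

Each of the five types of securities in [21, Proposition 3] is a short DNF with mutually exclusive clauses. The events that a team wins a match, that two teams win two given matches, and that two teams meet are conjunctions. A bet on a set of possible champions splits according to the champion. A bet that one team outlasts another splits according to the round in which the second team loses. Theorem 3 therefore prices all five types. They may also appear in the order book, with each clause counted as a separate bet.

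**Proposition 5** *The following securities have bracket automata of polynomial size. For the first two, the automata are deterministic.*

- *At least half of the first-round favorites win.*
- *A given filled-in bracket reaches a given score, where each correct pick earns a polynomially bounded nonnegative integer.*
- *At least one of polynomially many given brackets reaches a given score.*

*For $n\ge4$, every DNF for the first security has at least $\binom{n/2}{n/4}$ clauses.*

*Proof.* For the first security, the state counts the favorites that have won in the sub-bracket. For the second, it records the winner and the score so far. For the third, take the disjoint union of the automata for the individual brackets.

In a DNF for the first security, each satisfiable clause must force at least $n/4$ favorites to win. It is therefore consistent with at most one of the $\binom{n/2}{n/4}$ first-round patterns in which exactly $n/4$ favorites win. □

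Conditional prices need no further assumption. Let $E$ be a satisfiable event given by an automaton, such as the results announced so far. The price of $F$ given $E$ is $Z(FEf_q)/Z(Ef_q)$. By Lemmas 1 and 2, the proofs of Theorems 1 and 2 apply to both sums, with the cover sizes multiplied by the width of $E$. This holds however unlikely $E$ is.

## 9 Future Work

The number of oracle calls needed lies between $K$ and $K^2$, up to factors polynomial in the other parameters. What is the right exponent? Can Theorem 3 be extended to overlapping clauses, or proved under a bound on distortion alone? It would also be useful to measure $W$ and $P$ on real order books, and to study fees that encourage traders to keep them small.
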